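# Discrete margins in Bayesian mixed-scale density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding a latent Gaussian mixture is a common way to model continuous, categorical and count variables jointly. The fitted model is then used to report probabilities that concern the discrete variables alone, and we ask how accurate these are. We study the rounded Dirichlet process location-scale mixture with normal-inverse-Wishart base measure. With $d$ continuous variables and smoothness $\beta$, the posterior of the discrete margin contracts at rate $\max\{n^{-1/2},n^{-2\beta/(2\beta+d+2)}\}$ up to logarithmic factors, and this exponent is exact. The rate is thus nearly parametric precisely when $\beta\ge 1+d/2$. Below this threshold a credible interval for a single proportion can have vanishing coverage. For counts, this can happen even when the continuous and discrete variables are independent.

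**Keywords:** Dirichlet process mixture; Mixed discrete and continuous; Plug-in property; Posterior bias; Rate of posterior contraction

## 1 Introduction

This paper concerns what a joint nonparametric model for continuous and discrete data says about the discrete variables alone. Canale and Dunson (2015) build such models by rounding some coordinates of a latent continuous vector. In their application they report quantities such as the posterior probability of a zero count. Sample frequencies estimate these at rate $n^{-1/2}$, whatever the continuous variables do. Does the joint model do as well?

Existing theory controls a margin only through the joint density. Canale and Dunson (2015) transfer rates from the latent density to the rounded one. Norets and Pelenis (2022) show that a rounded mixture with common scales attains the joint minimax rate up to logarithms. That rate is $n^{-\beta/(2\beta+d)}$ when the discrete variables have fixed finite support. For continuous data and component-specific inverse-Wishart covariances, Canale and De Blasi (2017) obtain, up to logarithms, the rate
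$$\epsilon_n=n^{-\beta/(2\beta+d+2)}.$$
At any finite smoothness these rates are polynomially slower than $n^{-1/2}$.

Our question is an instance of the plug-in problem of Bickel and Ritov (2003). Posterior limits and biases for functionals are studied by Rivoirard and Rousseau (2012), Castillo and Rousseau (2015) and Rosa (2026), with applications to series, Gaussian process and histogram priors. Franssen et al. (2024) treat a Euclidean parameter of a mixture kernel. These arguments perturb the prior in a least favourable direction. Here that would mean reweighting the levels of a discrete variable, an operation that does not preserve rounded Gaussian kernels.

We answer the question for the location-scale prior in the application of Canale and Dunson (2015). Up to logarithms, the discrete margin contracts at the *square* of $\epsilon_n$, until this reaches $n^{-1/2}$. We prove a matching lower bound for every $d$ and every combination of binary, ordinal and count variables. To our knowledge neither bound was previously known.

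Section 2 fixes notation and Section 3 describes the prior. Section 4 states the upper and lower bounds, and Section 5 specializes them to one continuous variable and one count. Proofs are in the Appendix.

## 2 Preliminaries and notation

An observation is $y=(x,z)\in\Omega=\mathbb R^d\times Q$, where $1\le d<p$ and $Q=\prod_{j=1}^{p-d}\{0,\dots,q_j-1\}$ with $2\le q_j\le\infty$. Integrals over $\Omega$ are with respect to the product of Lebesgue and counting measure. A density $f$ has law $P_f$ and discrete margin
$$f^Z(z)=\int f(x,z)\,dx,\qquad f^Z(B)=\sum_{z\in B}f^Z(z).$$
The data $y_1,\dots,y_n$ are independent with density $f_0$. We write $P_0$ for their law, $E_0$ for expectation and $\mathbb P_n$ for the empirical measure.

The Hölder norm $\|g\|_{C^\beta}$ bounds the derivatives of $g$ up to order $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. For $\beta,\tau>0$ and $L\ge1$, let $\mathcal H^\beta(L,\tau)$ consist of the functions $0\le f(y)\le L e^{-|y|^\tau}$ such that, for every $z$, the function $g=\sqrt{f(\cdot,z)}$ satisfies
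$$\|g\|_{C^\beta}\le L,\qquad g(x')\le L\{g(x)+|x-x'|^\beta\}\quad\text{for all }x,x'.\tag{1}$$
No smoothness across levels of $z$ is assumed, and $f$ may vanish.

The second inequality in (1) is a flatness condition in the spirit of Ray and Schmidt-Hieber (2017). After enlarging $L$, it holds whenever $g^{1/\beta}$ is Lipschitz. It is also automatic for $\beta\le2$, since then $g(x+h)+g(x-h)\le 2g(x)+C|h|^\beta$.

The letter $C$ denotes constants that may change from line to line. We write $a_n\lesssim b_n$ if $a_n\le(\log n)^Cb_n$ for large $n$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. The standard normal density and distribution function are $\phi$ and $\Phi$, and $e_1$ is the first coordinate vector.

## 3 Rounding prior

Let $(x,z^*)\sim N_p(\theta,\Sigma)$ and round at the positive integers:
$$z_j=\min\{q_j-1,\max(0,\lfloor z_j^*\rfloor)\}.$$
Write $k_\vartheta$ for the density of $(x,z)$, where $\vartheta=(\theta,\Sigma)$. For a finite measure $M$ put $f_M=\int k_\vartheta\,dM(\vartheta)$, and denote its mass by $|M|$. The prior $\Pi$ is
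$$f=f_G,\qquad G\sim DP(\alpha H),\qquad H=N_p(\theta;\theta_0,\kappa\Sigma)\,\text{Inv-W}(\Sigma;\nu,S).$$
The hyperparameters are fixed, with $\alpha,\kappa>0$, $\nu>p-1$ and $S$ positive diagonal. We write $G=\sum_j\pi_j\delta_{\vartheta_j}$ for the stick-breaking representation (Sethuraman, 1994) and $\Pi_n$ for the posterior.

After an affine change of $x$ we may assume that the $x$-block of $\theta_0$ is zero and that of $S$ is the identity. In the coordinates $(\theta,\Lambda)$, with $\Lambda=\Sigma^{-1}$, the density of $H$ is proportional to $(\det\Lambda)^{(\nu-p)/2}e^{-c(\vartheta)}$, where
$$c(\vartheta)=\tfrac12\operatorname{tr}(S\Lambda)+\tfrac1{2\kappa}(\theta-\theta_0)^T\Lambda(\theta-\theta_0)\ \ge\ s(\vartheta):=\tfrac12\operatorname{tr}\Lambda_{xx}.$$
We call $c(\vartheta)$ the cost of an atom. Under $H$ it has a gamma distribution with unit scale.

The marginal precision of $x$ is at most $\Lambda_{xx}$. Also, an $x$-derivative of order $m$ of the latent density is bounded by $C_m\|\Lambda_{xx}\|^{m/2}$ times the $N_p(\theta,2\Sigma)$ density. Hence
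$$\sum_zk_\vartheta(x,z)\le\Big\{\frac{s(\vartheta)}{\pi d}\Big\}^{d/2},\qquad\sum_z|D_x^mk_\vartheta(x,z)|\le C_m\,s(\vartheta)^{(d+m)/2}.\tag{2}$$

## 4 Theoretical properties

A nonparametric maximum likelihood estimate cannot be improved by mixing in new components (Lindsay, 1983). Lemma 1 is a posterior counterpart of this fact. Call $M=\sum_{j=1}^rw_j\delta_{\vartheta_j}$ *admissible* if $r$, $|M|$ and all $\|\Sigma_j\|$ and $\|\Lambda_j\|$ are at most $n$. Put
$$\mathcal C(M)=\sum_{j=1}^rc(\vartheta_j)+C_0\,r\log n.$$

**Lemma 1.** *There is $C_0$, depending only on the prior, such that for all $n\ge3$, all data and all admissible $M$,*
$$\int\prod_{i=1}^n\Big\{1+\frac{f_M(y_i)}{f(y_i)}\Big\}\,d\Pi_n(f)\le e^{\mathcal C(M)}(1+|M|)^n.\tag{3}$$
*If $|M|=1$, then also*
$$\int\prod_{i=1}^nf(y_i)\,d\Pi(f)\ge e^{-\mathcal C(M)-1}\prod_{i=1}^nf_M(y_i).\tag{4}$$

We split each $f_0(\cdot,z)$ into nonnegative layers, one per spatial scale, and apply (3) to each layer separately. Fine layers are costly but small. This shows that no level $z$ is much underestimated, and since probabilities sum to one, none is much overestimated.

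**Theorem 1.** *For every $\beta,\tau>0$ and $L\ge 1$ there is $C$ such that, uniformly over densities $f_0\in\mathcal H^\beta(L,\tau)$,*
$$E_0\,\Pi_n\Big\{\|f^Z-f_0^Z\|_1>(\log n)^C\big(n^{-1/2}+\epsilon_n^2\big)\Big\}\to0.$$

**Remark 1.** The prior does not depend on $\beta$. The rate is faster than the joint minimax rate $n^{-\beta/(2\beta+d)}$ whenever $2\beta+d>2$, and it is nearly parametric when $\beta\ge1+d/2$. The same rate holds for $\int\chi f$ whenever the functions $\chi(\cdot,z)$ are bounded in $C^\beta$. To see this, apply Lemma 5 of the Appendix to $\varphi=1/2\pm t\chi$ for a small constant $t$.

No procedure improves on $n^{-1/2}$ uniformly. The next theorem shows that the term $\epsilon_n^2$ is also necessary for this prior.

**Theorem 2.** *Let $0<\beta<1+d/2$ and $B=\{z:z_1\ge1\}$. There are constants $L,c_0>0$ and a probability $\omega$ on $Q$ with $0<\omega(B)<1$ such that the following hold.*

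*(i) There are densities $f_n\in\mathcal H^\beta(L,1)$, all with discrete margin $\omega$, for which*
$$E_{f_n}\Pi_n\{f^Z(B)\ge\omega(B)+c_0\epsilon_n^2\}\to1.$$

*(ii) For every sequence $\rho_n\downarrow0$ there is a single compactly supported density $f_0\in\mathcal H^\beta(L,1)$, with discrete margin $\omega$, for which*
$$\limsup_{n\to\infty}E_0\,\Pi_n\{f^Z(B)\ge\omega(B)+\rho_n\epsilon_n^2\}=1.$$

*If $q_1\ge4$, then (i) and (ii) also hold with $B=\{z:z_1\ge3\}$, with $\omega(B)=0$, and with $x$ and $z$ independent under $f_n$ and $f_0$.*

Along the subsequence in (ii), equal-tailed credible intervals of any fixed level for $f^Z(B)$ therefore have coverage tending to zero.

The bias has a simple source. An atom of width $\sigma$ costs about $\sigma^{-2}$, so an isolated clump of about $\sigma^{-2}$ observations may support only one atom. A single fitted rounded Gaussian need not reproduce the level frequencies of its own observations. The true densities in Theorem 2 contain many such clumps, all erring in the same direction.

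To formalize this, call a *design* a finite list of weights $\omega_k>0$ summing to one, points $\xi_k\in\mathbb R^d$ with $|\xi_k|\le1/2$, and distinct levels $\zeta_k\in Q$. Let $\omega=\sum_k\omega_k\delta_{\zeta_k}$. For a finite sum $M=\sum_jw_j\delta_{\vartheta_j}$ define
$$s(M)=\sum_js(\vartheta_j),\qquad\Psi(M)=\sum_k\omega_k\log f_M(\xi_k,\zeta_k)-|M|-s(M).$$
By (2), $\Psi^*=\sup_M\Psi(M)$ is finite, and $|M|$ and $s(M)$ are bounded on $\{\Psi\ge\Psi^*-1\}$. The design is *biased for $B$* if, for some $\gamma\in(0,1)$,
$$\Psi(M)\ge\Psi^*-\gamma\quad\Longrightarrow\quad f_M^Z(B)\ge\omega(B)+\gamma.\tag{5}$$

**Lemma 2.** *(a) There is a design with levels $0$ and $e_1$ that is biased for $\{z_1\ge1\}$.*

*(b) If $q_1\ge4$, there is a design with levels $0,e_1,2e_1$ and all $\xi_k=0$ that is biased for $\{z_1\ge3\}$.*

**Remark 2.** Theorems 1 and 2 determine the exponent over $\mathcal H^\beta$. They do not determine the logarithmic factor or a limit law. The densities in Theorem 2 vanish between clumps, and we do not claim the lower bound for smaller classes defined by smoothness of $\log f_0$.

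## 5 Application to the crime data model

Canale and Dunson (2015) model income and a murder count, so $d=1$ and $q_1=\infty$. They centre $H$ at the sample mean, whereas we keep $\theta_0$ fixed. With that one change, the whole distribution of the count is recovered at rate $n^{-1/2}$, up to logarithms, once $\beta\ge3/2$.

If $\sqrt{f_0}$ is only Lipschitz, the exact worst-case rate is $n^{-2/5}$ up to logarithms. It is attained with income independent of the count, and the posterior then puts mass of this order on counts that never occur.

## A Proofs

### Proof of Lemma 1

Let $\mathcal N_j$ be the set of $\vartheta$ with
$$(1-2/n)\Lambda_j\preceq\Lambda\preceq(1-1/n)\Lambda_j,\qquad(\theta-\theta_j)^T\Lambda_j(\theta-\theta_j)\le n^{-2}.$$
The inequality $(1-t)|u+h|^2\le|u|^2+|h|^2/t$, with $t=1/n$, gives on $\mathcal N_j$
$$(v-\theta)^T\Lambda(v-\theta)\le(v-\theta_j)^T\Lambda_j(v-\theta_j)+1/n\quad\text{for all }v.$$
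Thus $k_\vartheta\ge e^{-C/n}k_{\vartheta_j}$ everywhere, and $c(\vartheta)\le c(\vartheta_j)+C$. By admissibility, $H(\mathcal N_j)\ge n^{-C}e^{-c(\vartheta_j)}$.

Write $G=\sum_{j\le r}\pi_j\delta_{\vartheta_j'}+\pi_0G'$, where $G'\sim DP(\alpha H)$, the weights and the $\vartheta'_j\sim H$ are independent. Put $w_0=1$. The conditions
$$\pi_j\ge(1-1/n)\,w_j/(1+|M|),\qquad0\le j\le r,$$
define a simplex of volume $n^{-r}/r!$. On it the density of $(\pi_1,\dots,\pi_r)$ is at least $\alpha^r\pi_0^{\alpha}\ge\alpha^r(4n)^{-\alpha}$.

If moreover $\vartheta_j'\in\mathcal N_j$ for all $j$, then $f_G\ge e^{-C/n}(f_{G'}+f_M)/(1+|M|)$. Restricting the marginal likelihood to this event gives
$$\int\prod_if(y_i)\,d\Pi\ge e^{-\mathcal C(M)}(1+|M|)^{-n}\int\prod_i(f+f_M)(y_i)\,d\Pi.$$
This is (3). Applying it to $nM$ gives (4). ∎

### Proof of Theorem 1

We use three lemmas. The first constructs the layers, the second provides a sieve, and the third is the one-sided bound. Throughout, $n$ is large and
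$$\Omega_n=\{y:|y|\le(\log n)^{2/\tau}\}.$$
This set has measure $\lesssim1$, and members of $\mathcal H^\beta(L,\tau)$ have mass at most $n^{-2}$ outside it.

Put $A=\max(16L,2^\beta)$, $\lambda_j=A^{-j}$ and $r_j=\lambda_j^{1/\beta}$. Let $J$ be the first index with $\lambda_J\le\epsilon_n$. Then $J\lesssim1$ and $r_J^{-d-2}\asymp n\epsilon_n^2$.

**Lemma 3.** *Let $F\in\mathcal H^\beta(L,\tau)$. There are functions $u_0,\dots,u_J\ge0$, vanishing where $F<1/n$, with*
$$0\le F-\sum_{i\le j}u_i\le9\lambda_j\sqrt F\qquad(-1\le j\le J),\tag{6}$$
*and admissible measures $M_j$ with*
$$u_j\le f_{M_j},\qquad|M_j|\le\int u_j+n^{-2},\qquad\mathcal C(M_j)\lesssim r_j^{-d-2}.\tag{7}$$
*If $F$ is a density, there is also an admissible probability measure $M$ with*
$$\mathcal C(M)\lesssim n\epsilon_n^2,\qquad\int_{\Omega_n}F^2/f_M-1\lesssim\epsilon_n^2.\tag{8}$$

The proof corrects convolution errors iteratively, as in Kruijer et al. (2010), and uses several scales, as Naulet and Rousseau (2017) do with signed weights. The additional requirement here is that every layer be nonnegative.

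*Proof.* Fix $z$ and let $g=\sqrt{F(\cdot,z)}$.

*Step 1: smooth increments.* For $j\ge-1$, convolve $g$ with a smooth compactly supported kernel that reproduces polynomials of degree below $\beta$. Take the bandwidth to be a small multiple of $r_j$ and call the result $g_j$. Taylor's formula and (1) give, for every $m\ge0$,
$$|g_j-g|\le\lambda_j,\qquad|D^m(g_j-g_{j-1})|\le C_m\lambda_jr_j^{-m},\qquad|D^mg_j|\le C_m(g+\lambda_j)r_j^{-m}.$$

Let $\Upsilon$ be smooth with $0\le\Upsilon'\le1$, $\Upsilon(t)=0$ for $t\le2$ and $\Upsilon(t)=t-3$ for $t\ge4$. Put $\bar g_j=\lambda_j\Upsilon(g_j/\lambda_j)$. Then
$$(g-4\lambda_j)_+\le\bar g_j\le(g-\lambda_j)_+,\tag{9}$$
so $0=\bar g_{-1}\le\bar g_0\le\cdots$. The difference $\bar g_j-g_j$ is constant on $\{g>5\lambda_j\}$. Elsewhere the chain rule bounds its derivatives of order $m$ by $C_m\lambda_jr_j^{-m}$.

It follows that $v_j=(\bar g_j-\bar g_{j-1})(\bar g_j+\bar g_{j-1})$ is nonnegative, vanishes where $g\le\lambda_j$, and satisfies
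$$|D^mv_j|\le C_m\lambda_j(g+\lambda_j)r_j^{-m},\qquad v_j\ge2\lambda_jg\ \text{ on }\{g\ge8\lambda_j\}.\tag{10}$$

*Step 2: convolution.* Let $\eta>0$ be a small constant and $\sigma_j=r_j/\log n$. Let $K_j$ be convolution with the $N(0,\sigma_j^2I)$ law conditioned on the ball of radius $\eta r_j$. Starting from $R_{-1}=0$, define
$$h_j=v_j+R_{j-1},\qquad u_j=K_jh_j,\qquad R_j=h_j-u_j.$$
Then
$$\sum_{i\le j}u_i=\bar g_j^2-R_j,\qquad R_j=\sum_{i=0}^j(I-K_j)\cdots(I-K_i)v_i.$$

The $i$th term of $R_j(x)$ involves only points within $2\eta r_i$ of $x$. If it is nonzero, one of these points has $g>\lambda_i$. For small $\eta$, (1) then gives $g(x)\ge\lambda_i/(2L)$, and $g\le Cg(x)$ on the whole ball.

Fix an integer $m\ge2\beta$. Treat the $\min(m,j-i+1)$ finest factors as averaged differences, and bound each other factor by 2 in operator norm. By (10), the $i$th term is at most
$$C\eta\,2^{j-i}(r_j/r_i)^m\lambda_i\,g(x)\le C\eta\,(2/A)^{j-i}\lambda_j\,g(x)$$
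in absolute value. For small $\eta$ we conclude that
$$|R_j|\le\lambda_{j+1}\,g\,1\{g\ge8\lambda_{j+1}\}.$$
Hence $h_{j+1}\ge0$ by (10), and all $u_j$ are nonnegative. By (9),
$$g\min(g,\lambda_j)\le g^2-\bar g_j^2\le8\lambda_jg,$$
and (6) follows. For $j\le J$, both $h_j$ and $u_j$ vanish where $g<8\lambda_{J+1}$. In particular they vanish where $F<1/n$, and hence outside $\Omega_n$.

*Step 3: discretization.* We use moment matching as in Ghosal and van der Vaart (2007). Partition $\mathbb R^d$ into cubes of side $\sigma_j$ and let $k=\lceil\log n\rceil$. On each cube, Carathéodory's theorem replaces $h_j\,dx$ by a positive measure with at most $(k+1)^d$ atoms and the same moments up to order $k$.

Directional derivatives of order $k$ of the standard normal density are bounded by $\sqrt{k!}$. So the Gaussian convolution changes by at most $C\sigma_j^{-d}d^{k/2}/\sqrt{k!}$, which is smaller than every power of $1/n$.

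Give each atom latent $z^*$-mean $z+(\frac12,\dots,\frac12)$ and covariance $\sigma_j^2I_p$. The errors from rounding and from the conditioning in $K_j$ are also smaller than every power of $1/n$. Collect the atoms over $z$, and add one wide atom $N(0,(\log n)^{4/\tau}I_p)$ of weight $n^{-2}$. Its kernel is at least $(\log n)^{-C}$ on $\Omega_n$, so it absorbs these errors. There are $\lesssim r_j^{-d}$ atoms, each of cost $\lesssim r_j^{-2}$. This proves (7).

*Step 4: proof of (8).* Let $\tilde F=\sum_ju_j+\epsilon_n^21_{\Omega_n}$ and $t=\int\tilde F$. On $\Omega_n$, (6) gives $|F-\tilde F|\le9\epsilon_n\sqrt F+\epsilon_n^2$ and $\tilde F\ge(F+\epsilon_n^2)/C$. Therefore
$$\int_{\Omega_n}F^2/\tilde F-(2-t)\le\int_{\Omega_n}(F-\tilde F)^2/\tilde F\lesssim\epsilon_n^2.$$
Increasing the weight of the wide atom in $\sum_jM_j$ gives $M'$ with $f_{M'}\ge\tilde F$ and $|M'|-t\lesssim\epsilon_n^2$. Take $M=M'/|M'|$ and use $t(2-t)\le1$. ∎

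As in Shen et al. (2013), the sieve truncates the stick-breaking series:
$$\mathcal G_T=\Big\{\sum_{j\le T}c(\vartheta_j)\le C_1T,\quad\Big\|\sum_{j>T}\pi_jk_{\vartheta_j}\Big\|_\infty\le n^{-3}\Big\}.$$

**Lemma 4.** *For a suitable $C_1$ and all $\sqrt n\le T\le n$, we have $\Pi(\mathcal G_T^c)\le e^{-T/C_1}$. The densities in $\mathcal G_T$ have an $n^{-2}$-net, in the supremum norm on $\Omega_n$, of log-cardinality $\lesssim Tn^{-1/(4d)}$.*

*Proof.* Apply Chernoff's bound to the gamma variables $c(\vartheta_j)$. By (2), the expected norm of the tail sum is at most $C\{\alpha/(1+\alpha)\}^T$. Markov's inequality completes the first claim.

Next, the kernels with $c(\vartheta)\le C_1n$ have an $n^{-3}$-net on $\Omega_n$ of polynomial size. By (2) their Lipschitz constants in $x$ are polynomial in $n$. It therefore suffices to specify, to accuracy $n^{-C}$, the latent Gaussian probabilities of polynomially many boxes.

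By the Vapnik–Chervonenkis inequality, there are polynomially many points $v_i\in\mathbb R^p$ whose empirical measure is within $n^{-C}$ of $N(0,I)$ on all intersections of $2p$ half-spaces. So it suffices to specify which points $\theta+\Sigma^{1/2}v_i$ lie in which boxes. This is determined by the signs of polynomially many affine functions of $(\theta,\Sigma^{1/2})$, and in fixed dimension there are only polynomially many sign patterns.

At most $C_1Tn^{-1/(4d)}$ of the first $T$ atoms cost more than $n^{1/(4d)}$. Each of these, with its weight, contributes $O(\log n)$ to the log-cardinality.

By (2), the other atoms sum to a function of $C^m$-norm at most $C_mn^{(d+m)/(8d)}$ at each level $z$. On a unit cube, a $C^m$-ball of radius $R$ has $\varepsilon$-entropy at most $C(R/\varepsilon)^{d/m}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). With $\varepsilon=n^{-3}$ and $m=25d$, these atoms contribute $\lesssim n^{1/4}\le Tn^{-1/(4d)}$. ∎

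**Lemma 5.** *Let $f_0$ be any density, let $\varphi:\Omega\to[0,1]$ satisfy $\varphi f_0\in\mathcal H^\beta(L,\tau)$, and let $\sqrt n\le T\le n$. Then*
$$E_0\,\Pi_n\Big\{G\in\mathcal G_T:\ P_0\varphi-P_f\varphi>(\log n)^C\big(n^{-1/2}+\epsilon_n^2+Tn^{-1-1/(4d)}\big)\Big\}\le1/n.$$

*Proof.* Apply Lemma 3 to $F=\varphi f_0$, and then redefine $\varphi$ to be zero where $F<1/n$. This lowers $P_0\varphi$ by $\lesssim1/n$ and does not raise $P_f\varphi$. On $\{\varphi>0\}$ put
$$a_j=u_j/f_0,\qquad a_*=\varphi-\sum_ja_j,\qquad\Delta_f=\min(f_0/f,3)-1,$$
and set these functions to zero elsewhere.

The functions $a_j$ and $a_*^2/\varphi$ take values in $[0,1]$. By (6), $P_0a_j^2\lesssim\lambda_j^2$ and $P_0(a_*^2/\varphi)\lesssim\epsilon_n^2$. By Bernstein's inequality, outside an event of probability $\lesssim n^{-2}$,
$$|(\mathbb P_n-P_0)a_j|\lesssim n^{-1/2},\qquad\mathbb P_na_j^2\lesssim\lambda_j^2,\qquad\mathbb P_n(a_*^2/\varphi)\lesssim\epsilon_n^2.$$

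Let $t_j=n^{-1/2}r_j^{-\beta-1-d/2}$, which is bounded for $j\le J$. Apply (3) to $t_jM_j$ and use Markov's inequality. With posterior probability at least $1-n^{-2}$,
$$n\,\mathbb P_n\log(1+t_ju_j/f)\le nt_j|M_j|+\mathcal C(M_j)+2\log n.$$
Now $u_j/f\ge a_j(1+\Delta_f)$, and $\log(1+v)\ge v-v^2/2$ for $v\ge0$. Using (7),
$$\begin{aligned}\mathbb P_n(a_j\Delta_f)&\le(P_0-\mathbb P_n)a_j+n^{-2}+\tfrac92t_j\mathbb P_na_j^2+\frac{\mathcal C(M_j)+2\log n}{nt_j}\\&\lesssim n^{-1/2}\big(1+r_j^{\beta-1-d/2}\big)\lesssim n^{-1/2}+\epsilon_n^2.\end{aligned}$$
Sum over $j$ and use $a_*\Delta_f\le\varphi\Delta_f^2/12+3a_*^2/\varphi$. With $Z_f=\varphi(\Delta_f-\Delta_f^2/12)$, we obtain
$$\mathbb P_nZ_f\lesssim n^{-1/2}+\epsilon_n^2.\tag{11}$$

For fixed $f$, Bernstein's inequality gives, with probability at least $1-e^{-v}$,
$$(P_0-\mathbb P_n)Z_f\le P_0(\varphi\Delta_f^2)/6+Cv/n.$$
Since $f_0\ge1/n$ on $\{\varphi>0\}$, a change of $n^{-2}$ in $f$ changes $\Delta_f$ by at most $9/n$. Take a union bound over the net of Lemma 4. With probability at least $1-n^{-2}$, uniformly on $\mathcal G_T$,
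$$P_0\{\varphi(\Delta_f-\Delta_f^2/4)\}-\mathbb P_nZ_f\lesssim Tn^{-1-1/(4d)}.\tag{12}$$

Finally, $1-f/f_0\le\Delta_f-\Delta_f^2/4$ on $\{\varphi>0\}$. Indeed, if $f_0\le3f$ the left side equals $\Delta_f-\Delta_f^2/(1+\Delta_f)$, and otherwise the right side equals 1. Multiply by $\varphi f_0$, integrate, and combine with (11) and (12). ∎

To finish the proof of Theorem 1, take $M$ from (8) with $F=f_0$. All observations lie in $\Omega_n$ with probability tending to one. Markov's inequality for $\prod_i(1_{\Omega_n}f_0/f_M)(y_i)$, together with (4), then gives
$$\int\prod_i(f/f_0)(y_i)\,d\Pi\ge\exp\{-(\log n)^Cn\epsilon_n^2\}$$
with probability tending to one.

Let $T=(\log n)^{C+1}\max(\sqrt n,n\epsilon_n^2)$. Fubini's theorem and Lemma 4 give $E_0\Pi_n(\mathcal G_T^c)\to0$. Apply Lemma 5 to the indicator of each of the $\lesssim1$ levels $z$ that meet $\Omega_n$. The other levels have total $f_0$-mass at most $n^{-2}$, and
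$$\|f^Z-f_0^Z\|_1=2\sum_z\{f_0^Z(z)-f^Z(z)\}_+.$$
This proves the theorem. ∎

### Proof of Lemma 2

Write $W=|M|$, $s=s(M)$, $s_j=s(\vartheta_j)$, $F_k=f_M(\xi_k,\zeta_k)$ and $F=\sum_kF_k$. Number the atoms so that $s_1$ is largest, and put $W'=W-w_1$. Let $\iota(t)=t-1-\log t$ and
$$\Psi_0=\sum_k\omega_k\log\omega_k-1-\tfrac d2\log(2\pi e).$$
Rearranging the definition of $\Psi$ gives
$$\Psi_0-\Psi(M)=\sum_k\omega_k\log\frac{\omega_k}{F_k/F}+\iota(W)+\frac d2\,\iota\Big(\frac{2s}d\Big)+\log\frac{W(s/\pi d)^{d/2}}F.\tag{13}$$
The first three terms on the right are nonnegative.

*Part (a).* For small $\delta>0$ take
$$(\omega_0,\xi_0,\zeta_0)=(\Phi(-2),0,0),\qquad(\omega_1,\xi_1,\zeta_1)=(\Phi(2),\delta e_1,e_1).$$
Under an atom, $x\sim N(\mu,\Gamma^{-1})$ and $\operatorname{pr}(z_1\ge1\mid x)=\Phi(a+b^Tx)$ for some $\mu,\Gamma,a,b$. Moreover $2s(\vartheta)\ge\operatorname{tr}\Gamma+|b|^2$, with equality if the other latent coordinates are independent of $(x,z_1^*)$.

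We may assume $Q=\{0,1\}$. Indeed, replacing each atom by the binary atom with the same $(\mu,\Gamma,a,b)$ preserves $f_M^Z(B)$ and does not decrease $\Psi$. The two suprema agree: keep $(\mu,\Gamma,a,b)$ fixed, let the conditional variance of $z_1^*$ tend to zero, and take the other latent coordinates independent with means tending to $-\infty$.

The atom $(\mu,\Gamma,a,b)=(0,I,2,0)$ shows that $\Psi^*\ge\Psi_0-\delta^2$. Since $\Phi(-a)+\Phi(a+\delta b_1)\le1+\delta\sqrt s$, (2) gives
$$F\le(1+\delta\sqrt s)\sum_jw_j(s_j/\pi d)^{d/2}.$$
Insert this in (13). As $\delta\to0$, uniformly over $M$ with $\Psi(M)\ge\Psi^*-\delta$,
$$W\to1,\quad s\to d/2,\quad s_1/s\to1,\quad W'\to0,\quad F_k\to\omega_k(2\pi)^{-d/2}.$$
By (2), the atoms $j\ge2$ contribute $o(W')$ to each $F_k$. Moving their weight to the first atom therefore multiplies each $F_k$ by $1+\{1+o(1)\}W'$. For small fixed $\delta$ this gives
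$$\Psi(W\delta_{\vartheta_1})\ge\Psi(M)+W'/2.$$
So along any maximizing sequence $W'\to0$, and $(W,\vartheta_1)$ is a maximizing sequence for the one-atom problem.

That problem separates into coercive problems in $W$, in $(\mu,\Gamma)$ and in $(a,b)$, each with a unique maximizer. The first two give
$$W=1,\qquad\mu=\omega_1\delta e_1,\qquad\Gamma^{-1}=I+\omega_0\omega_1\delta^2e_1e_1^T.$$
The third maximizes the strictly concave function
$$\omega_0\log\Phi(-a)+\omega_1\log\Phi(a+\delta b_1)-|b|^2/2.$$
Thus $b=b_1e_1$. With $\bar a=a+b^T\mu$ and $\ell=\phi/\Phi$, the stationarity equations are
$$\omega_1\ell(\bar a+\omega_0\delta b_1)=\omega_0\ell(-\bar a+\omega_1\delta b_1)=b_1/\delta.$$
At $\delta=0$ the maximizer is $(\bar a,b_1)=(2,0)$. Expanding with $(\log\ell)'(u)=-u-\ell(u)$ gives
$$b_1=\phi(2)\delta+o(\delta),\qquad\bar a=2+\{(\omega_1-\omega_0)\phi(2)-2\omega_0\omega_1\}\delta^2+o(\delta^2).$$
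The optimal atom therefore gives $B$ the probability
$$\Phi\big\{\bar a\,(1+b^T\Gamma^{-1}b)^{-1/2}\big\}=\Phi\{2+c_*\delta^2+o(\delta^2)\},$$
where
$$c_*=(\omega_1-\omega_0)\phi(2)-2\omega_0\omega_1-\phi(2)^2>0.0515-0.0445-0.0030>0.$$
For small $\delta$ this probability exceeds $\omega_1$. It is the limit of $f_M^Z(B)$ along every maximizing sequence, which proves (5).

*Part (b).* Let $t$ be large and $\varrho=\Phi(-3t)$. Let $(\omega_0,\omega_1,\omega_2)$ be the law of a rounded $N(3/2,(2t)^{-2})$ variable, conditioned to be at most 2. Then $\omega_0$ and $\omega_2$ are asymptotic to $\Phi(-t)$, and $\sqrt\varrho=o\{\Phi(-t)\}$. Atoms with $x\sim N(0,I)$ independent of $z^*$ show that $\Psi^*\ge\Psi_0+\log(1-\varrho)$.

Suppose $\Psi(M)\ge\Psi^*-\varrho$. All $\xi_k$ vanish and $s_j\le s/2$ for $j\ge2$, so (2) gives
$$F\le\sum_jw_j(s_j/\pi d)^{d/2}\le(W-W'/4)(s/\pi d)^{d/2}.$$
Each of the four terms in (13) thus lies in $[0,3\varrho]$. It follows that $W'/W\le12\varrho$ and, by Pinsker's inequality, $F_k/F=\omega_k+O(\sqrt\varrho)$.

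Under the first atom we therefore have, for $k=0,2$ and large fixed $t$,
$$\operatorname{pr}(z_1=k\mid x=0)\ge\frac{F_k}{W(s/\pi d)^{d/2}}-\frac{W'}W\ge\Phi(-2t).$$
Standardize the thresholds $1,2,3$ for the conditional law of $z_1^*$ given $x=0$, obtaining $t_1,t_2,t_3$. Then $t_1\ge-2t$ and $t_2\le2t$, so $t_3=2t_2-t_1\le6t$.

The first atom contributes at least $F/2$ to $F$, and $F$ is bounded below. Hence $\sum_{z\in B}f_M(0,z)\ge\Phi(-6t)F/2$ is bounded below. By (2), the function $x\mapsto\sum_{z\in B}f_M(x,z)$ has bounded Lipschitz constant. Its integral $f_M^Z(B)$ is therefore bounded away from zero, while $\omega(B)=0$. ∎

### Proof of Theorem 2

The first of two lemmas shows that a Gaussian atom can serve at most one clump efficiently. Let $\mathsf B_r$ be the open ball of radius $r$ about the origin of $\mathbb R^d$.

**Lemma 6.** *For every $\eta>0$ there is $R>1$ such that each nondegenerate Gaussian law $P$ on $\mathbb R^d$ satisfies $P(\mathsf B_R)\ge1-\eta$ or $P(\mathsf B_1)\le\eta P(\mathsf B_R)$.*

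*Proof.* Let $k\ge2/\eta$ be an integer and $R\ge2k+1$. Let $P$ have density $g$ and mean $\mu$.

Suppose the covariance has a unit eigenvector $e$ with eigenvalue at least $4k^2$. Then $g(x+2ie)+g(x-2ie)\ge2e^{-1/2}g(x)\ge g(x)$ for $1\le i\le k$. Integrating over $\mathsf B_1$ and summing gives $P(\mathsf B_R)\ge kP(\mathsf B_1)$.

Suppose $|\mu|\ge4kd$. For $1\le i\le k$, the map $x\mapsto x+2i(\mu-x)/|\mu|$ does not decrease $g$ and has Jacobian at least $1/2$. These maps send $\mathsf B_1$ to disjoint subsets of $\mathsf B_R$, so $P(\mathsf B_R)\ge kP(\mathsf B_1)/2$.

The remaining Gaussian laws form a tight family, and satisfy the first alternative for large $R$. ∎

Fix a design satisfying (5) and put $\eta=\gamma^2/40$. Choose $M^*$ with $\Psi(M^*)\ge\Psi^*-\eta$. Normalizing does not decrease $\Psi$, so we take $|M^*|=1$.

Let $\psi$ be the density on $\mathsf B_1$ proportional to $\exp\{-a/(1-|x|^2)\}$, with $a>0$ so small that $\psi\le e^\eta/\operatorname{vol}(\mathsf B_1)$. Every positive power of $\psi$ is smooth, so $\sqrt\psi$ satisfies (1) for every $\beta$, with a suitable constant. For a small $\varepsilon<1/2$, specified below, define
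$$\chi(x,z)=\sum_k\omega_k\,\varepsilon^{-d}\psi\Big(\frac{x-\xi_k}\varepsilon\Big)1\{z=\zeta_k\},\qquad v=\operatorname{vol}(\mathsf B_\varepsilon).$$
Take $R$ from Lemma 6 applied with $\varepsilon v$.

Let $D\subset\mathsf B_{r_*}$ be a ball, where $r_*<1$ is a small constant. Let $f_b\in\mathcal H^{1+d/2}(L',1)$, for some $L'$, be a density with discrete margin $\omega$ that vanishes on $D\times Q$. Put
$$\sigma=n^{-1/(2\beta+d+2)},\qquad m=\sigma^{-2}.$$
Place $K\asymp\sigma^{-d}$ disjoint balls $U_l=x_l+\mathsf B_{R\sigma}$ in $D$. With $N=Km$ and $w=N/n\asymp\epsilon_n^2$, define
$$f_n(x,z)=(1-w)f_b(x,z)+\sigma^{2\beta}\sum_{l=1}^K\chi\Big(\frac{x-x_l}\sigma,z\Big).\tag{14}$$
Each clump has mass $\sigma^{2\beta+d}=m/n$, so $f_n$ is a density with margin $\omega$. Because $\beta<1+d/2$, the ratio $N/\sqrt n$ grows as a power of $n$.

**Lemma 7.** *There are $\varepsilon$ and $r_*$, not depending on $D$ or $f_b$, such that*
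$$E_{f_n}\Pi_n\{f^Z(B)\ge\omega(B)+\gamma w/5\}\to1.$$

*Proof.* Let $A_{lk}=(x_l+\sigma\xi_k+\mathsf B_{\varepsilon\sigma})\times\{\zeta_k\}$. Let $\mathcal A$ be the event that, for all $l$ and $k$, the number of observations in $A_{lk}$ is within $m^{2/3}$ of $m\omega_k$, and the rest of $U_l\times Q$ contains none. By Bernstein's inequality, $P_{f_n}^n(\mathcal A)\to1$. Put
$$\Xi=1-\sum_k\omega_k\log(\omega_k/v).$$

*Step 1: the denominator.* Apply (8) to $f_b$ with smoothness $1+d/2$. This gives $M_b$ with $\mathcal C(M_b)\lesssim\sqrt n$. By Markov's inequality, the product of $f_{M_b}/f_b$ over the observations outside $D\times Q$ is at least $e^{-o(N)}$ with probability tending to one.

Let $M_l^*$ be the image of $M^*$ under $x\mapsto x_l+\sigma x$. Since $|x_l|\le r_*$, the costs of its atoms sum to at most $m\{s(M^*)+Cr_*^2+o(1)\}$, where $C$ depends on $M^*$. Choose $r_*$ with $Cr_*^2\le\eta$.

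Let $M=(1-w)M_b+(m/n)\sum_lM_l^*$. For small $\varepsilon$, continuity of $f_{M^*}$ gives
$$f_M/f_n\ge e^{-2\eta}f_{M^*}(\xi_k,\zeta_k)\,v/\omega_k\quad\text{on }A_{lk}.$$
Since $K\log n=o(N)$, (4) shows that with probability tending to one
$$\int\prod_i(f/f_n)(y_i)\,d\Pi\ge\exp\{N(\Psi^*+\Xi-5\eta)\}.\tag{15}$$
Take $T$ to be a large constant multiple of $N$. Then Lemma 4 gives $E_{f_n}\Pi_n(\mathcal G_T^c)\to0$.

*Step 2: one clump.* Fix $G\in\mathcal G_T$ and $f=f_G$. A Poisson variable of mean $n$ equals $n$ with probability at least $1/(3\sqrt n)$. Hence
$$E_{f_n}\Big\{1_{\mathcal A}\prod_i(f/f_n)(y_i)\Big\}\le P_f^n(\mathcal A)\le3\sqrt n\prod_l\mathcal P_l,\tag{16}$$
where $\mathcal P_l$ is the probability that a Poisson process of intensity $nf$ meets the requirements of $\mathcal A$ on $U_l\times Q$.

Put $\nu_l=(n/m)P_f(U_l\times Q)$ and $\nu_{lk}=(n/m)P_f(A_{lk})\le n$. Summing the Poisson probabilities and using $j!\ge(j/e)^j$, we find uniformly in $G$ and $l$ that
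$$m^{-1}\log\mathcal P_l\le\Xi+\sum_k\omega_k\log(\nu_{lk}/v+\varepsilon)-\nu_l+O(m^{-1/3}\log n).$$

Call an atom $j\le T$ *local to $l$* if its $x$-marginal gives $U_l$ probability at least $1-\varepsilon$. An atom is local to at most one $l$. Let $M_l$ consist of the atoms local to $l$, expressed in the coordinate $(x-x_l)/\sigma$ and given weights $n\pi_j/m$. Write $W_l=|M_l|$ and $s_l=s(M_l)$. Let $V_l$ be the contribution of the other atoms $j\le T$ to $\nu_l$.

Then $\nu_l\ge(1-\varepsilon)W_l+V_l$. Use (2) for the local atoms, Lemma 6 for the others, and the definition of $\mathcal G_T$ for the tail. This gives
$$\nu_{lk}/v+\varepsilon\le f_{M_l}(\xi_k,\zeta_k)+C\varepsilon\big(1+V_l+W_ls_l^{(d+1)/2}\big),$$
with $C$ not depending on $\varepsilon$. Therefore $m^{-1}\log\mathcal P_l-s_l\le\Xi+\tilde\Psi_l+o(1)$, where
$$\tilde\Psi_l=\sum_k\omega_k\log\Big\{f_{M_l}(\xi_k,\zeta_k)+C\varepsilon\big(1+V_l+W_ls_l^{(d+1)/2}\big)\Big\}-(1-\varepsilon)W_l-V_l-s_l.$$

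Suppose $\tilde\Psi_l\ge\Psi^*-1$. By (2), the quantities $W_l$, $V_l$ and $s_l$ are then bounded uniformly in $\varepsilon<1/2$. So the arguments of the logarithms are bounded above, and hence also away from zero. It follows that $\tilde\Psi_l\le\Psi(M_l)+O(\varepsilon)$. For small $\varepsilon$ we thus have, in all cases,
$$m^{-1}\log\mathcal P_l-s_l\le\Xi+\max\{\Psi(M_l),\Psi^*-1\}+2\eta.\tag{17}$$

*Step 3: integration over the prior.* By (2), a local atom has $c(\vartheta_j)\ge m/(CR^2)>\sqrt m$. Rescaling divides $s(\vartheta_j)$ by $m$, so
$$m\sum_ls_l\le Y:=\sum_{j\le T}c(\vartheta_j)1\{c(\vartheta_j)>\sqrt m\}.$$
Let $\eta'=\eta N/(C_1T)$, a positive constant. On $\mathcal G_T$ we have $\eta'Y\le\eta N$. The gamma law of $c(\vartheta)$ therefore gives
$$\int_{\mathcal G_T}e^Yd\Pi\le e^{\eta N}\int e^{(1-\eta')Y}d\Pi\le e^{\eta N}\big(1+Ce^{-\eta'\sqrt m/2}\big)^T\le2e^{\eta N}.\tag{18}$$

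Call $l$ *bad* if $\Psi(M_l)<\Psi^*-\gamma$. Let $\mathcal B$ be the part of $\mathcal G_T$ on which at least $\gamma K/4$ indices are bad. By (16)–(18),
$$E_{f_n}\Big\{1_{\mathcal A}\int_{\mathcal B}\prod_i(f/f_n)(y_i)\,d\Pi\Big\}\le6\sqrt n\,\exp\{N(\Psi^*+\Xi+3\eta-\gamma^2/4)\}.$$
Since $\gamma^2/4=10\eta$, comparison with (15) shows that $E_{f_n}\Pi_n(\mathcal B)\to0$.

If $l$ is not bad, then $W_l$ is bounded. For small $\varepsilon$, (5) then gives
$$(n/m)P_f(U_l\times B)\ge f_{M_l}^Z(B)-\varepsilon W_l\ge\omega(B)+3\gamma/4.$$
On $\mathcal G_T\setminus\mathcal B$ we conclude that
$$P_f(D\times B)\ge w(1-\gamma/4)\{\omega(B)+3\gamma/4\}\ge w\{\omega(B)+\gamma/4\}.\tag{19}$$

*Step 4: no compensation outside $D$.* Apply Lemma 5 with true density $f_n$, with $\varphi=1_{D^c\times B}$ and with smoothness $1+d/2$. Its error is $\lesssim n^{-1/2}+wn^{-1/(4d)}$, hence $o(w)$. With expected posterior probability tending to one,
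$$P_f(D^c\times B)\ge(1-w)\omega(B)-o(w).$$
Adding this to (19) proves the lemma. ∎

We now complete the proof of Theorem 2. Let $f^{(0)}(x,z)=\psi(x-3e_1)\,\omega(z)$. For (i), apply Lemma 7 with $f_b=f^{(0)}$ and $D=\mathsf B_{r_*}$.

For (ii), choose disjoint balls $D_1,D_2,\ldots\subset\mathsf B_{r_*}$ and put $n_0=1$. Inductively, let $f^{(j)}$ be the density (14) with $f_b=f^{(j-1)}$, $D=D_j$ and $n=n_j$. This choice of $f_b$ is allowed, because at each level $z$ it is a finite sum of disjointly supported rescaled copies of $\psi$. Write $w_j$ for the corresponding $w$. Take $n_j>n_{j-1}$ so large that the expectation in Lemma 7 exceeds $1-1/j$ and
$$\gamma w_j/5\ge\rho_{n_j}\epsilon_{n_j}^2,\qquad w_j\le2^{-j}/n_{j-1}.$$
The $f^{(j)}$ converge in $L_1$ to a density $f_0$ with margin $\omega$, and $n_j\|f_0-f^{(j)}\|_1\to0$. The laws of $n_j$ observations from $f_0$ and from $f^{(j)}$ thus merge in total variation, which gives the limit in (ii).

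It remains to check smoothness. At each level $z$, the square root of any of these densities is a sum of disjointly supported functions. One is a multiple, at most one, of $\sqrt{f^{(0)}}$. The others have the form
$$t\,\sigma^\beta\sqrt{\chi((x-x')/\sigma,z)},\qquad t,\sigma\le1.$$
By scaling, all of these satisfy (1) with a common constant. The series converges uniformly with its derivatives of order below $\beta$, and any two points meet at most two summands. So the sum satisfies (1) with a fixed $L$. The tail condition holds because the supports are uniformly bounded.

The design in Lemma 2(a) gives the first assertions of the theorem. For the design in Lemma 2(b), all $\xi_k$ vanish, so every density constructed above is a function of $x$ times $\omega(z)$. This gives the last assertion. ∎

## References

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31:1033–1053.

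Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23:379–404.

Canale, A. and Dunson, D. B. (2015). Bayesian multivariate mixed-scale density estimation. *Statistics and Its Interface*, 8:195–201. arXiv:1110.1265.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics*, 43:2353–2383.

Franssen, S., Nguyen, J., and van der Vaart, A. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics*, 35:697–723.

Kruijer, W., Rousseau, J., and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4:1225–1257.

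Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11:86–94.

Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electronic Journal of Statistics*, 11:4065–4102.

Norets, A. and Pelenis, J. (2022). Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity. *Econometrica*, 90:1355–1377. arXiv:1806.07484.

Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Annali di Matematica Pura ed Applicata*, 196:2091–2103.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Annals of Statistics*, 40:1489–1523.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, 4:639–650.

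Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100:623–640.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
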